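\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Rel}{\mathrm{Rel}}

\begin{document}
\title{The Label Complexity of Information Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many labels are needed to learn a representation that is within $\epsilon$ nats of the best \emph{equally compressed} representation built from all of the labels. For representations which store $R\ge\log(K/\epsilon)$ nats about a $K$-class labelling, the worst case over all priors is $\Theta((R/\epsilon)\log(K/\epsilon))$ labels selected in one batch. Earlier arguments need order $R/\epsilon^2$. The upper bound is attained by a greedy rule which sees no labels, and it holds at every data point simultaneously. The logarithm is exactly the price of compression, since an uncompressed learner needs $\Theta(R/\epsilon)$ labels. We also show that active learning cannot remove the factor $\log K$, that the logarithm disappears when the representation makes the labels conditionally independent, and that a penalized form of the upper bound holds with no prior on the data.
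\end{abstract}

\begin{IEEEkeywords}
Information Losses, Training Data Selection, Information Bottleneck, Label Complexity, Rate-Distortion Theory.
\end{IEEEkeywords}

\section{Introduction}
Labels are costly, so a theory of data selection should say how many of them we need. Classical answers are written in terms of the VC dimension, which is too large to be informative for deep models. Foggo and Yu \cite{foggo2021} proposed to judge a training set by its \emph{information loss} instead. This quantity compares the best representation available from the sample with the best one available from unlimited data, under the same compression constraint. They related it to the objectives of facility location selection and transductive experimental design (TED), and suggested that the framework might lead to better label complexities than the classical ones.

In this paper, we find that label complexity when the constraint is placed on the information which the learned model stores about the labels. Suppose that the model may store $R$ nats and that there are $K$ classes. Then
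\[
\Theta\Big(\frac{R}{\epsilon}\log\frac{K}{\epsilon}\Big)
\]
labels are sufficient for an information loss of $\epsilon$, and in the worst case they are necessary (Theorem \ref{thm:main}). The prior on labellings is arbitrary, and the bound involves no dimension, kernel or smoothness condition.

The dependence on $\epsilon$ is the main point. A learner which keeps its whole training set can hedge over all plausible models, and it is well known that this gives a loss of $R/m$ from $m$ labels. A compressed learner cannot store such a mixture. The standard remedy is to keep one draw from the posterior, which can lose order $1/\sqrt m$. We observe that a posterior draw uses \emph{less} than its budget, because it omits whatever the sample has failed to reveal. Spending the remainder on an occasional second draw cancels the $1/\sqrt m$ term.

The analysis has three further consequences. First, the selected set works at every point of the pool and for every bounded exp-concave loss at once, so the guarantee survives any covariate shift. Second, for random samples, it gives an $O(R/m)$ bound on the gap between the rate-distortion functions of Bayesian learning introduced in \cite{hafez2021}. Finally, the same idea gives a Gibbs algorithm with a fast rate at every price of information and for every data distribution.

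\section{Related Work}
Batch selection methods include facility location \cite{sener2018}, TED \cite{yu2006}, and greedy maximization of mutual information \cite{mackay1992,krause2008}. Our selection rule is of the last kind. The rule is standard, and our contribution is the representation built from it and its guarantee. Information losses come from the study of the information bottleneck \cite{tishby1999} under sampling \cite{shamir2010,foggo2020}. We do not use the bounds of those papers. Constraining the information in the learned model follows \cite{achille2018,xu2017}.

If only the benchmark is compressed, the chain rule gives a loss of $R/m$. Arguments of this type go back at least to \cite{haussler1994}, and Jeon and Van Roy \cite{jeon2024} develop their rate-distortion form. These results place no constraint on the learner.

The closest work to ours is that of Hafez-Kolahi \emph{et al.} \cite{hafez2021}, who constrain both sides. For bounded losses, they bound the gap by a multiple of the square root of a conditional mutual information. Tavakoli and Bose \cite{tavakoli2026} show that compressing a statistic which misses $\delta$ nats about the label lowers the bottleneck curve by $O(\sqrt\delta\log(K/\delta))$. They use a single posterior draw, a device which also appears in \cite{russo2022}. Their argument and the chain rule together give $O(R\epsilon^{-2}\log^2(K/\epsilon))$ labels, which is the best earlier general bound that we know of. Joint sampling and compression has also been studied for memoryless sources \cite{boda2017} and for Gaussian processes \cite{kipnis2018}.

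We borrow three ideas. Mixing two predictors to obtain a fast rate is due to Audibert \cite{audibert2007}, and midpoints are used in \cite{kanade2024}. Done directly, this doubles the description length. Our argument for conditionally independent labels uses the copy construction behind non-Shannon inequalities \cite{zhang1998,mmrv2002}. Our prior-free argument uses the stability of Gibbs distributions, as in \cite{xu2017,hogsgaard2026}.

\section{Notation}
Logarithms are natural, $h_2$ is the binary entropy, and all random variables take values in standard Borel spaces. The \emph{pool} $\mc X$ is a finite set with a test distribution $\mu$. Each point $x$ has a label $Y_x$ in a set of size $K\ge2$. The labelling $Y=(Y_x)_{x\in\mc X}$ has an arbitrary known law, called the prior. For $S\subseteq\mc X$ we write $Y_S=(Y_x)_{x\in S}$.

We use the chain rule, data processing and Pinsker's inequality freely \cite{cover2006}, along with three other standard facts. If $A_1,\dots,A_n$ are independent, then
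\begin{equation}\label{eq:super}
\textstyle\sum_i I(A_i;G)\le I(A_1,\dots,A_n;G).
\end{equation}
For bounded $f$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\E_P f\le \KL(P\|Q)+\log\E_Q e^f .
\end{equation}
Lastly, let $A$ and $A'$ take values in a set of size $M$, and let $\tau$ be the total variation distance between the laws of $(A,G)$ and $(A',G)$. Coupling them maximally given $G$ and applying Fano's inequality yields
\begin{equation}\label{eq:fano}
|H(A|G)-H(A'|G)|\le h_2(\tau)+\tau\log M .
\end{equation}

\section{Information Losses}
\subsection{Measuring the Loss at a Fixed Rate}
\begin{defn}
A \emph{representation} is a random variable $Z$ jointly distributed with $Y$. Its \emph{rate} is $I(Y;Z)$, and its \emph{relevance} is
\[
\Rel(Z)=\textstyle\sum_x\mu(x)I(Y_x;Z).
\]
It is \emph{algorithmic on $S$} if it is a randomized function of $Y_S$.
\end{defn}

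We think of $Z$ as a trained model. Then $I(Y_x;Z)$ is the reduction in cross entropy that the model makes possible at $x$.

\begin{defn}
The \emph{information loss} of $S$ at rate $R$ is
\[
I_{Loss}(S,R)=\sup_Z\Rel(Z)-\sup_{\hat Z}\Rel(\hat Z),
\]
where $Z$ and $\hat Z$ both have rate at most $R$, and $\hat Z$ is algorithmic on $S$. The \emph{label complexity} $m^*(R,K,\epsilon)$ is the least $m$ such that every pool, prior and $\mu$ admit a set $S$ with $|S|\le m$ and $I_{Loss}(S,R)\le\epsilon$.
\end{defn}

We define $m^*_{act}$ in the same way for active strategies. These may randomize, and may choose each point after seeing the earlier labels. Then $\hat Z$ is a randomized function of the transcript $W$, which consists of the seed, the points and their labels.

This is the type two loss of \cite{foggo2021} with two changes. We average over a prior, and we constrain the information about the labelling instead of the information about a single input. The latter constraint cannot bound the label complexity by itself. Indeed, a deterministic label is a perfect representation of its input with at most $\log K$ nats, however hard it is to learn.

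\subsection{The Label Complexity}
\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $K\ge2$, $0<\epsilon\le1/16$ and $R\ge\log(K/\epsilon)$,
\[
c\,\frac R\epsilon\log\frac K\epsilon\le m^*(R,K,\epsilon)\le100\,\frac R\epsilon\log\frac K\epsilon .
\]
Moreover, $m^*_{act}(R,K,\epsilon)\ge c\,(R/\epsilon)\log K$. If the rate constraint on $\hat Z$ is dropped, then both complexities become $\Theta(R/\epsilon)$.
\end{thm}

We prove the upper bounds in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.

\subsection{Links to Prediction Losses}
Our upper bound uses only one property of the cross entropy.

\begin{defn}
Let $\ell(a,\xi)$ be the loss of an action $a\in\mc A$ on an outcome $\xi$. We call $\ell$ \emph{$B$-curved} if $0\le\ell\le B$ and there is a measurable operation $\circ$ on $\mc A$ such that, for all $a,a',\xi$,
\[
\ell(a\circ a',\xi)\le\frac{\ell(a,\xi)+\ell(a',\xi)}2-\frac{(\ell(a,\xi)-\ell(a',\xi))^2}{B}.
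\]
\end{defn}

\begin{lem}\label{lem:curved}
Let $\mc A$ be convex, let $0\le\ell\le L$, and let $e^{-\ell(\cdot,\xi)}$ be concave for each $\xi$. Then $\ell$ is $4(L+2)$-curved, with $\circ$ the midpoint.
\end{lem}
\begin{proof}
Put $v=|\ell(a,\xi)-\ell(a',\xi)|/2$. By concavity, the loss of the midpoint is at most the average loss minus $\log\cosh v$. From $e^{2r}\ge1+2r$ we get $\tanh r\ge r/(1+r)$ for $r\ge0$. Integrating gives
\[
\log\cosh v\ge\frac{v^2}{2(1+v)}\ge\frac{(2v)^2}{4(L+2)}.\qedhere
\]
\end{proof}

This covers the cross entropy of predictions whose probabilities are all at least $e^{-L}$. After scaling, it covers every bounded exp-concave loss, including the Brier score and bounded squared error.

\section{Greedy Selection Reduces Information Losses at a Fast Rate}\label{sec:upper}
Given an observation $W$, a \emph{posterior draw} of $Z$ is a sample from the conditional law of $Z$ given $W$, made with fresh randomness. It has the same joint law with $W$ as $Z$ does, so it stores $I(W;Z)$ nats about $W$.

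\subsection{One Posterior Draw Is Not Enough}
Let $A,A'$ be independent uniform signs and let $\beta=1/(8\sqrt m)$. Each label independently equals $A$ with probability $\frac12+\beta$, and equals $A'$ otherwise. Take $Z=A$. Its rate is at most $\log2$, and $\E[Y_xZ]=\frac12+\beta$.

By Pinsker's inequality, the laws of $m$ labels under $(A,A')=(1,-1)$ and $(-1,1)$ are within total variation $\frac12$. So any sign $\hat Z$ computed from them has $|\E[Y_x\hat Z]|\le\frac12+\frac\beta2$ at every unlabelled $x$. The mutual information of two uniform signs with correlation $r$ has derivative $\tanh^{-1}r\ge\frac12$ for $r\ge\frac12$. Hence a posterior draw loses at least $\beta/4=1/(32\sqrt m)$ nats at $x$.

\subsection{Technical Lemmas}
We first show that making a second draw with probability $\alpha$ removes the square root, at the cost of a factor $1/\alpha$.

\begin{lem}\label{lem:second}
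Let $(W,\xi,Z)$ be arbitrary, and let $Z_1,Z_2$ be posterior draws of $Z$ given $W$. Let $\ell$ be $B$-curved, let $a(\cdot)$ map values of $Z$ to actions, and let $0<\alpha\le1$. Then
\begin{align*}
&(1-\alpha)\,\E\ell(a(Z_1),\xi)+\alpha\,\E\ell(a(Z_1)\circ a(Z_2),\xi)\\
&\qquad\le\E\ell(a(Z),\xi)+\frac B\alpha I(\xi;Z|W).
\end{align*}
\end{lem}
\begin{proof}
Let $\Delta=\ell(a(Z_2),\xi)-\ell(a(Z_1),\xi)$. This variable is symmetric and $|\Delta|\le B$. The divergence of the law of $(W,\xi,Z,Z_2)$ from that of $(W,\xi,Z_1,Z_2)$ equals $\delta=I(\xi;Z|W)$. Put $s=\alpha/B$. By (\ref{eq:dv}), and since $\cosh v\le1+v^2$ for $|v|\le1$,
\begin{align*}
s\,\E[\ell(a(Z_2),\xi)-\ell(a(Z),\xi)]&\le\delta+\log\E\cosh(s\Delta)\\
&\le\delta+s^2\,\E\Delta^2 .
\end{align*}
The two draws have the same expected loss, so
\[
\E\ell(a(Z_1),\xi)\le\E\ell(a(Z),\xi)+\frac{B\delta}\alpha+\frac\alpha B\E\Delta^2 .
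\]
On the other hand, curvature gives
\[
\E\ell(a(Z_1)\circ a(Z_2),\xi)-\E\ell(a(Z_1),\xi)\le-\frac1B\E\Delta^2 .
\]
Adding $\alpha$ times the last inequality to the one before it completes the proof.
\end{proof}

We must now pay for the second draw. A draw made after few labels leaves much of the budget unused, but it is inaccurate. A draw made after many labels is accurate, but it may leave nothing. The next lemma balances the two by randomizing the number of labels used.

\begin{lem}\label{lem:schedule}
Let $W_0,\dots,W_m$ be observations, each a function of the next. Suppose that $I(W_m;Z)\le R$, where $R>0$, and put
\[
\delta_t=I(W_{t+1};Z)-I(W_t;Z).
\]
There is a randomized function $\hat Z$ of $W_{m-1}$, with $I(W_{m-1};\hat Z)\le R$, which has the following property. Let $\xi$ be any outcome such that
\begin{equation}\label{eq:cond}
I(\xi;Z|W_t)\le\delta_t\quad\text{for }0\le t<m .
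\end{equation}
Then for every $B$-curved loss and every decoder $a(\cdot)$, there is a decoder $\hat a(\cdot)$ with
\[
\E\ell(\hat a(\hat Z),\xi)\le\E\ell(a(Z),\xi)+\frac{4BR}m .
\]
\end{lem}
\begin{proof}
Let $u_t=1-I(W_t;Z)/R$ be the unused fraction of the budget. It is nonincreasing, it lies in $[0,1]$, and $\delta_t=R(u_t-u_{t+1})$. If $u_t=0$ for some $t<m$, then $\delta_t=0$. By (\ref{eq:cond}), one posterior draw given $W_t$ then has the same joint law with $\xi$ as $Z$, and we are done.

Assume now that $u_t>0$ for all $t<m$. All sums below run over $0\le t<m$. The function $\theta\mapsto\sum_t\theta/(u_t+\theta)$ is continuous, vanishes at $0$, and is at least $m/2$ at $1$. Choose $\theta\in(0,1]$ where it equals $m/2$, and set
\[
w_t=\frac{2\theta}{m(u_t+\theta)},\qquad\alpha_t=\frac{u_t+\theta}2\in(0,1].
\]
Then $\sum_tw_t=1$ and $\sum_tw_t(u_t+\theta)=2\theta$. Therefore
\begin{equation}\label{eq:balance}
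\textstyle\sum_tw_tu_t=\theta=\sum_tw_t\alpha_t .
\end{equation}

Pick a time $t$ with probability $w_t$, independently of everything else. Make two posterior draws given $W_t$ with probability $\alpha_t$, and one otherwise. Let $\hat Z$ consist of $t$ and the draws.

The draws are conditionally independent given $W_t$, so two of them store at most $2I(W_t;Z)$ nats. By (\ref{eq:balance}),
\begin{align*}
I(W_{m-1};\hat Z)&\le R\textstyle\sum_tw_t(1+\alpha_t)(1-u_t)\\
&\le R\textstyle\sum_tw_t(1+\alpha_t-u_t)=R .
\end{align*}

Let $\hat a$ return $a(Z_1)$ if there is one draw, and $a(Z_1)\circ a(Z_2)$ if there are two. By Lemma \ref{lem:second} and (\ref{eq:cond}), its excess loss is at most
\begin{align*}
B\sum_t\frac{w_t\delta_t}{\alpha_t}&=\frac{4BR\theta}m\sum_t\frac{u_t-u_{t+1}}{(u_t+\theta)^2}\\
&\le\frac{4BR\theta}m\sum_t\Big(\frac1{u_{t+1}+\theta}-\frac1{u_t+\theta}\Big).
\end{align*}
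The last sum telescopes, and it is at most $1/\theta$.
\end{proof}

\subsection{Bounding Information Losses at Every Point}
Given a representation $Z$, start from $S_0=\emptyset$ and set $S_{t+1}=S_t\cup\{x_{t+1}\}$, where
\begin{equation}\label{eq:greedy}
x_{t+1}\in\arg\max_{x\in\mc X}I(Y_x;Z|Y_{S_t}).
\end{equation}
This rule depends only on the joint law of $(Y,Z)$. It uses neither $\mu$ nor any observed label.

\begin{thm}\label{thm:greedy}
Let $Z$ have rate at most $R$, where $R>0$, and let $m\ge1$. There is a representation $\hat Z$ of rate at most $R$, algorithmic on $S_{m-1}$, such that for every $x\in\mc X$,
\begin{equation}\label{eq:pointwise}
I(Y_x;Z)-I(Y_x;\hat Z)\le\frac Rm\Big(33+16\log\frac{K(R+m)}R\Big).
\end{equation}
Furthermore, for every $x$ and every $B$-curved loss, the least risk of predicting $Y_x$ from $\hat Z$ exceeds that from $Z$ by at most $4BR/m$.
\end{thm}
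\begin{proof}
Apply Lemma \ref{lem:schedule} with $W_t=Y_{S_t}$. By the chain rule and (\ref{eq:greedy}), $\delta_t=\max_xI(Y_x;Z|W_t)$, so (\ref{eq:cond}) holds for every $\xi=Y_x$. Also $I(Y;\hat Z)=I(W_{m-1};\hat Z)\le R$. This proves the last claim.

For (\ref{eq:pointwise}), let $\eta=R/m$ and consider the prediction
\[
a(z)(y)=\frac{\Prb(Y_x=y|Z=z)+\eta/K}{1+\eta}.
\]
Its cross entropy is at most $H(Y_x|Z)+\eta$. Its probabilities are at least $e^{-L}$, where $L=\log(K(R+m)/R)$. The cross entropy of any decoder of $\hat Z$ is at least $H(Y_x|\hat Z)$. So Lemmas \ref{lem:curved} and \ref{lem:schedule} give
\[
H(Y_x|\hat Z)\le H(Y_x|Z)+\frac Rm+\frac{16(L+2)R}m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Let $\Lambda=\log(K/\epsilon)>3$ and $m=\lceil100R\Lambda/\epsilon\rceil$. The right side of (\ref{eq:pointwise}) decreases in $m$, so it is at most
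\[
\frac{\epsilon}{100\Lambda}\,(33+16\log200+32\Lambda)\le\epsilon .
\]
Average (\ref{eq:pointwise}) over $\mu$ and let $\Rel(Z)$ approach its supremum. The pool has finitely many subsets, so one set of size at most $m-1$ serves along a subsequence. That set has $I_{Loss}(S,R)\le\epsilon$.

Without the constraint on $\hat Z$, take $m=\lceil R/\epsilon\rceil$. Since $\sum_t\delta_t\le R$, some $t<m$ has $\delta_t\le\epsilon$. Then $I(Y_x;Z)\le I(Y_x;Y_{S_t})+\epsilon$ for all $x$, so we may take $\hat Z=Y_{S_t}$ and conclude in the same way.
\end{proof}

\subsection{Randomly Sampled Data}
Let $U$ be a random parameter, and let the examples $\xi_1,\dots,\xi_m,\xi$ be i.i.d.\ given $U$. Actions are now predictors $h$. Let $D_\infty(R)$ be the infimum of $\E\ell(h,\xi)$ over randomized functions $h$ of $U$ with $I(U;h)\le R$. Let $D_m(R)$ be the infimum over randomized functions of the sample with $I(\xi_1,\dots,\xi_m;h)\le R$. Up to a common additive constant, these are the lower and upper rate-distortion functions of \cite{hafez2021}.

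\begin{cor}\label{cor:random}
For every prior, every $B$-curved loss and every $R>0$,
\[
D_m(R)\le D_\infty(R)+\frac{4BR}m .
\]
\end{cor}
\begin{proof}
Let $Z$ be feasible for $D_\infty(R)$ and put $W_t=(\xi_1,\dots,\xi_t)$. Then $I(W_m;Z)\le R$, and (\ref{eq:cond}) holds with equality by exchangeability. Apply Lemma \ref{lem:schedule} with $a$ the identity, and output $\hat a(\hat Z)$.
\end{proof}

Take $U=Y$ and $\xi=(X,Y_X)$ with $X\sim\mu$, and smooth the predictions as before. This shows that random sampling attains (\ref{eq:pointwise}) on average over $\mu$. What selection adds is the guarantee at every point.

\section{No Batch Method Reduces Information Losses Faster}\label{sec:lower}
\subsection{Basic Setup}
In both of our constructions, the labels are independent given a hidden variable $U$. The law of each label depends only on $U$ and on the \emph{type} of its point. The pool has $n$ points of each type, $\mu$ is uniform, and we will let $n$ grow. We may assume that no point is queried twice.

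A randomized function $Z$ of $U$ has rate at most $I(U;Z)$. A learned $\hat Z$ of rate at most $R$ has $I(U;\hat Z)\le R$.

Let $Y'_x$ be a fresh label of $x$, drawn given $U$, and define $\Rel'$ using $Y'_x$ in place of $Y_x$. For a randomized function of $U$, the two relevances agree. For a learned $\hat Z$, note that an unqueried label has the law of a fresh one given $U$ and the transcript. So for $X\sim\mu$, the laws of $(Y_X,X,\hat Z)$ and $(Y'_X,X,\hat Z)$ are within total variation $m/n$. By (\ref{eq:fano}), $\Rel(\hat Z)-\Rel'(\hat Z)\to0$ as $n\to\infty$, uniformly over strategies. It therefore suffices to prove a gap of $3\epsilon/2$ in $\Rel'$.

\subsection{The Cost of Learning}
The first construction is a standard one.

\begin{lem}\label{lem:signs}
Let $R\ge3$, $\epsilon\le1/16$ and $m\le R/(64\epsilon)$. There is a pool with binary labels on which every active strategy with $m$ queries loses more than $\epsilon$, even with no rate constraint on $\hat Z$.
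\end{lem}
\begin{proof}
Let $U=(\sigma_1,\dots,\sigma_J)$ be independent uniform signs, with $J=\lceil R\rceil$. A label of type $j$ is Bernoulli with mean $\frac12+\sqrt\epsilon\,\sigma_j$. We use the bounds $2v^2\le\log2-h_2(\frac12+v)\le4v^2$.

The representation $Z=U$ has rate at most $J\log2\le R$ and relevance at least $2\epsilon$. Each query reveals at most $4\epsilon$ nats about $U$, so $\sum_jI(\sigma_j;\hat Z)\le4\epsilon m$ by (\ref{eq:super}). For $x$ of type $j$,
\[
I(Y'_x;\hat Z)\le4\epsilon\,\E\big[\E[\sigma_j|\hat Z]^2\big]\le8\epsilon\,I(\sigma_j;\hat Z).
\]
Hence $\Rel'(\hat Z)\le32\epsilon^2m/J\le\epsilon/2$.
\end{proof}

\subsection{The Cost of Compressing}
In the second construction, the labels are produced by pairs of hidden items, and the budget is enough to name at most one item from each pair. One of the two is slightly more common than the other. Naming the wrong one is costly, because the difference in frequency is multiplied by the length of a name.

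\begin{lem}\label{lem:pairs}
Let $N$ be a positive integer with $\gamma=\epsilon N\le\frac12$, and put $L=\log((K-1)N)$. Suppose that $64\le L\le R$ and
\[
m\le10^{-5}RL/\epsilon .
\]
Then there is a pool on which every batch of $m$ points loses more than $\epsilon$ at rate $R$. If $N=1$, the same holds for every active strategy with $m$ queries.
\end{lem}
\begin{proof}
Set $\beta=16/L\le\frac14$, $J=\lceil R/L\rceil$ and $\kappa=R/(JL)\in[\frac12,1]$. An \emph{item} is a pair consisting of a site $i\in\{1,\dots,N\}$ and a symbol in $\{1,\dots,K-1\}$, so there are $e^L$ items. Let $U=(A_j,A'_j)_{j\le J}$ consist of $2J$ independent uniform items.

The types are the pairs $(j,i)$. To generate a label of type $(j,i)$, let $V_j$ equal $A_j$ with probability $\frac12+\beta$ and $A'_j$ otherwise. If $V_j$ has site $i$, output its symbol with probability $\gamma$. In all other cases output $0$. Each label uses its own coins, and below $V_j$ always refers to a fresh label.

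\emph{Step 1: reducing to $V_j$.} Let $G$ be either $Z$ or $\hat Z$. We claim that
\begin{equation}\label{eq:reduce}
0\le\Rel'(G)-\frac\epsilon J\sum_jI(V_j;G)\le\epsilon .
\end{equation}
Fix $j$, and write $\sum_iI(Y'_{(j,i)};G)$ as a sum over label values. The nonzero values contribute exactly $\gamma I(V_j;G)$. Let $v_i$ be the probability, given $G$, that $V_j$ has site $i$, and put $r_i=1-\gamma v_i\ge\frac12$. The value $0$ contributes $\sum_i\E[r_i\log(r_i/\E r_i)]$. This is nonnegative by Jensen's inequality, and it is at most
\[
\sum_i\frac{\Var(r_i)}{\E r_i}\le2\gamma^2\sum_i\E v_i\le\gamma .
\]
Summing over $j$ and dividing by $JN$ proves (\ref{eq:reduce}).

\emph{Step 2: the benchmark.} Let $Z=(A_1,\dots,A_J)$ with probability $\kappa$, and let $Z$ be an erasure symbol otherwise. Then $I(U;Z)=R$. Also $H(V_j|A_j)\le\log2+(\frac12-\beta)L$. Since $\kappa\beta L\ge8$, (\ref{eq:reduce}) gives
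\begin{equation}\label{eq:bench}
\Rel(Z)\ge\epsilon\Big(\frac{\kappa L}2+8-\log2\Big).
\end{equation}

\emph{Step 3: the learner cannot order the pairs.} Let $\tau_j$ be the total variation distance between the laws of $(A_j,\hat Z)$ and $(A'_j,\hat Z)$. Let $U^j$ be $U$ with $A_j$ and $A'_j$ exchanged, and let $P_u$ be the law of the transcript given $U=u$. Since $U^j$ has the same law as $U$, data processing and Pinsker's inequality give
\[
\tau_j^2\le\tfrac12\,\E\,\KL(P_U\|P_{U^j}).
\]

By the chain rule, this divergence is a sum over queries, to which only the types $(j,i)$ contribute. We bound each term by a $\chi^2$ divergence. Suppose that $A_j\ne A'_j$, and that $n_i$ of these two items have site $i$. The exchange alters the probabilities of $n_i$ nonzero symbols by $2\beta\gamma$, and those probabilities are at least $\gamma/4$. It alters the probability of $0$, which is at least $\frac12$, by $2\beta\gamma$ if $n_i=1$ and not at all otherwise. So the query contributes at most
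\[
(16\beta^2\gamma+8\beta^2\gamma^2)\,n_i\le20\beta^2\gamma\,n_i .
\]

In a batch, the queried sites are independent of $U$, so $\E n_i=2/N$. If $N=1$, then $n_i=2$ for every query, even an adaptive one. In both cases $\sum_j\tau_j^2\le20\beta^2\epsilon m$. Using $J\ge R/L$,
\begin{equation}\label{eq:tau}
\frac1J\sum_j\tau_j\le\sqrt{\frac{5120\,\epsilon m}{RL}}\le\frac14 .
\end{equation}

\emph{Step 4: the learner's relevance.} The coin which chooses between $A_j$ and $A'_j$ is independent of $V_j$, so conditioning on it can only increase $I(V_j;\hat Z)$. Together with (\ref{eq:fano}), this gives
\begin{align*}
I(V_j;\hat Z)&\le(\tfrac12+\beta)I(A_j;\hat Z)+(\tfrac12-\beta)I(A'_j;\hat Z)\\
&\le\tfrac12I(A_j;\hat Z)+\tfrac12I(A'_j;\hat Z)+\beta(\tau_jL+\log2).
\end{align*}
By (\ref{eq:super}), the first two terms sum over $j$ to at most $R/2=\kappa JL/2$. So (\ref{eq:reduce}) and (\ref{eq:tau}) yield
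\[
\Rel'(\hat Z)\le\epsilon\Big(\frac{\kappa L}2+5+\frac{\log2}4\Big).
\]
This is below (\ref{eq:bench}) by at least $(3-\frac54\log2)\epsilon>2\epsilon$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
For batch selection, take $N=\lfloor1/(2\epsilon)\rfloor$. Then
\[
\log(K/\epsilon)-\log8\le L\le\log(K/\epsilon)\le R .
\]
For active strategies take $N=1$, so that $\log K-\log2\le L\le R$. If $L\ge64$, apply Lemma \ref{lem:pairs}. Otherwise the logarithm in the claimed bound is at most $67$, and Lemma \ref{lem:signs} suffices. Lemma \ref{lem:signs} also gives the lower bound for uncompressed learners.
\end{proof}

\section{Removing the Logarithm and the Prior}
\subsection{Conditionally Independent Labels}
In Lemma \ref{lem:pairs}, the benchmark omits structure that is shared between labels. This is essential. If it captures all such structure, then one posterior draw is enough and the logarithm disappears.

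\begin{thm}\label{thm:suff}
Suppose that $Z$ has rate at most $R$, and that the labels are conditionally independent given $Z$. For every $m\ge1$ there is a set $S$ with $|S|\le m$ such that a single posterior draw $\hat Z$ given $Y_S$ has rate at most $R$ and satisfies
\[
I(Y_x;Z)-I(Y_x;\hat Z)\le\frac{4R}m\quad\text{for every }x\in\mc X .
\]
\end{thm}
\begin{proof}
Build $S'$ by adding points $x$ with $I(Y_x;Z|Y_{S'})>2R/m$, one at a time, until none remain. By the chain rule, $|S'|\le m/2$. Build $S''$ in the same way, starting again from the empty set and using only points outside $S'$. Let $S=S'\cup S''$.

The pair $(Y_S,\hat Z)$ has the law of $(Y_S,Z)$. This gives the rate bound, and shows that nothing is lost at points of $S$. It also shows that $Y_{S'}$ and $Y_{S''}$ are independent given $\hat Z$. So for $x\notin S$, the conditional form of (\ref{eq:super}) gives
\[
I(Y_x;Y_{S'}|\hat Z)+I(Y_x;Y_{S''}|\hat Z)\le H(Y_x|\hat Z)-H(Y_x|Y_S).
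\]
Now $I(Y_x;Y_{S'}|\hat Z)\ge H(Y_x|\hat Z)-H(Y_x|Y_{S'})$, and likewise for $S''$. Hence
\[
H(Y_x|\hat Z)\le H(Y_x|Y_{S'})+H(Y_x|Y_{S''})-H(Y_x|Y_S).
\]
For any $T$ not containing $x$, conditional independence gives $H(Y_x|Y_T)=H(Y_x|Z)+I(Y_x;Z|Y_T)$. So the right side is at most $H(Y_x|Z)+4R/m$.
\end{proof}

The construction of Lemma \ref{lem:signs} satisfies the hypothesis, so the order $R/m$ is optimal here.

\subsection{A Learner That Needs No Prior on the Data}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ from an arbitrary unknown distribution, and let $\ell$ be $B$-curved. For a distribution $\nu$ on predictors, let $r(\nu)$ be the risk of one draw from $\nu$. Fix a reference distribution $\pi$ on predictors and a price $\lambda\ge0$ per nat. With unlimited data we would minimize $r(\nu)+\lambda\KL(\nu\|\pi)$.

We now build the second draw into the reference distribution. Put $\eta=1/(\lambda m+4B)$ and $\omega=\eta B\le\frac14$. To sample from $\bar\pi$, draw from $\pi$ with probability $1-\omega$. Otherwise return $h\circ h'$, where $h$ and $h'$ are independent recursive samples from $\bar\pi$. The recursion ends almost surely because $2\omega<1$. The learner outputs one draw from the Gibbs distribution
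\[
\rho(dh)\propto\exp\Big(-\eta\sum_{i=1}^m\ell(h,\xi_i)\Big)\bar\pi(dh).
\]
This draw stores at most $\E\,\KL(\rho\|\bar\pi)$ nats about the sample.

\begin{thm}\label{thm:gibbs}
For every data distribution and every $\nu$,
\begin{align*}
&\E\big[r(\rho)+\lambda\KL(\rho\|\bar\pi)\big]\le r(\nu)+\lambda\KL(\nu\|\pi)\\
&\qquad+\frac{2B}m\Big(2\KL(\nu\|\pi)+1+\log\Big(4+\frac{\lambda m}B\Big)\Big).
\end{align*}
\end{thm}
\begin{proof}
Write $\ell_i=\ell(\cdot,\xi_i)$, write $\rho[f]$ for the mean of $f$ under $\rho$, and put $k=\E\,\KL(\rho\|\bar\pi)$. By (\ref{eq:dv}), $\rho$ minimizes
\[
F(\rho')=\eta\textstyle\sum_i\rho'[\ell_i]+\KL(\rho'\|\bar\pi).
\]

Let $\rho\circ\rho$ be the law of $h\circ h'$ for independent $h,h'\sim\rho$. Since $\bar\pi\ge\omega\,(\bar\pi\circ\bar\pi)$, data processing gives
\[
\KL(\rho\circ\rho\|\bar\pi)\le2\KL(\rho\|\bar\pi)+\log(1/\omega).
\]
Curvature gives $(\rho\circ\rho)[\ell_i]\le\rho[\ell_i]-2\Var_\rho(\ell_i)/B$. Insert both into $F(\rho)\le F(\rho\circ\rho)$ and take expectations. By symmetry in $i$,
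\begin{equation}\label{eq:var}
\eta\,\E\Var_\rho(\ell_m)\le\frac B{2m}\Big(k+\log\frac1\omega\Big).
\end{equation}

Let $\ell'$ be the loss on a fresh example, and put $g=\ell'-\ell_m$. The expected generalization gap is $\Gamma=\E\rho[g]$. For $0\le s\le\eta$, let $\rho_s\propto e^{-sg}\rho$. Then $\rho_\eta$ is the Gibbs distribution with $\xi_m$ replaced by the fresh example, so $\E\rho_\eta[g]=-\Gamma$. Differentiating in $s$ gives
\[
2\Gamma=\E\int_0^\eta\Var_{\rho_s}(g)\,ds .
\]
The densities of $\rho_s$ with respect to $\rho$ and to $\rho_\eta$ are at most $e^{2\eta B}<2$. Therefore
\[
\Var_{\rho_s}(g)\le4\Var_\rho(\ell_m)+4\Var_{\rho_\eta}(\ell').
\]
The last two variances have the same expectation. With (\ref{eq:var}), we obtain $\Gamma\le(2B/m)(k+\log(1/\omega))$.

Since $1/(\eta m)=\lambda+4B/m$, it follows that
\[
\E r(\rho)+\lambda k\le\frac{\E F(\rho)}{\eta m}+\frac{2B}m\log\frac1\omega .
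\]
Finally, $F(\rho)\le F(\nu)$, and $\bar\pi\ge(1-\omega)\pi$ implies $\KL(\nu\|\bar\pi)\le\KL(\nu\|\pi)+2\omega$. Thus
\[
\frac{\E F(\rho)}{\eta m}\le r(\nu)+\Big(\lambda+\frac{4B}m\Big)\KL(\nu\|\pi)+\frac{2B}m .
\]
Substituting $1/\omega=4+\lambda m/B$ completes the proof.
\end{proof}

The risk and the information penalty both appear with leading constant one, and no Bernstein or margin condition is needed.

\section{Notes}
\subsubsection{The Relation to TED}
Let $f$ be a Gaussian vector indexed by $\mc X$, and let the real label $Y_x$ be $f_x$ plus independent Gaussian noise of variance $\sigma^2$. Let $\Sigma_S$ be the covariance of $f$ given $Y_S$, whose trace is the TED objective. Take $Z$ to be $\sqrt s f$ plus standard Gaussian noise. Conditioning on $Z$ lowers $\Sigma_S$ by $s\Sigma_S^2+O(s^2)$, so for $x\notin S$,
\[
I(Y_x;Z|Y_S)=\frac s2\cdot\frac{\sum_{x'}\Sigma_S(x',x)^2}{\Sigma_S(x,x)+\sigma^2}+O(s^2).
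\]
The second factor is the decrease in the TED objective when $x$ is labelled. Sequential TED is therefore the Gaussian, low-rate limit of the rule (\ref{eq:greedy}).

\subsubsection{A Caveat on Computation}
Our results count labels. The rule (\ref{eq:greedy}) requires conditional mutual informations, and the representation requires posterior draws. We make no claim that these can be computed efficiently for a general prior.

\subsubsection{A Caveat on Active Learning}
Theorem \ref{thm:main} determines $m^*_{act}$ up to constants when $K$ is at least a fixed power of $1/\epsilon$. For fixed $K$ it leaves a factor of $\log(1/\epsilon)$. We have not settled whether active learning can always save that factor.

\section{Conclusion}
This paper has shown that the label complexity of information losses under batch selection is $\Theta((R/\epsilon)\log(K/\epsilon))$. The information stored by a model thus takes the place of the VC dimension, for every prior and with a fast rate. A greedy rule attains the bound at every point of the pool. Requiring the learner to be as compressed as its benchmark costs exactly one logarithmic factor in the worst case.

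\end{document}
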